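\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\GN}{\mathcal G_N}
\newcommand{\cro}[1]{\left\langle #1\right\rangle}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Large Graph Limit\\ for the Sender--Receiver Algorithm on Configuration Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bermolen, Jonckheere, Larroca and Moyal describe a CSMA protocol with RTS/CTS handshake on a large configuration model by an infinite system of differential equations. We give a short, self-contained proof of their limit theorem, including uniqueness for the system. We run the protocol on the limiting Galton--Watson tree, where an unexplored node makes its branches independent, and reduce the system to one scalar equation. We assume that the degree distribution converges, together with its mean, to a law with positive mean and finite third moment; the original theorem asks for six moments. Convergence of the mean is not written in the original statement, and we show that the conclusion fails without it.
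\end{abstract}
\end{frontmatter}

\section{Introduction}

In a wireless network that uses the RTS/CTS handshake, a transmission silences the neighbors of both the sender and the receiver. The number of transmissions per node that fit in one time slot is called the \emph{spatial reuse}. To estimate it, Bermolen, Jonckheere, Larroca and Moyal \cite{BJLM} take a configuration model as the interference graph, and follow the degree distribution of the subgraph of nodes that still compete for the channel. Their main result \cite[Theorem 4.2]{BJLM} is that this measure-valued process converges to the unique solution of an infinite nonlinear differential system.

Three lines of work bear on the proof of this result.
\begin{itemize}
\item The first studies the measure-valued Markov process directly. The argument of \cite{BJLM} identifies the limiting drift, and refers for convergence and uniqueness to the proof given in \cite{BJM} for the \emph{parking process}, in which there is no receiver. That proof computes the generator from hypergeometric laws, estimates the effect of loops and multiple edges on each transition, passes to the limit in a semimartingale decomposition, and obtains uniqueness in a suitable norm. The method has since been developed for matching algorithms \cite{AMR}.

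\item Brightwell, Janson and Luczak \cite{BJL} simplified the analysis of the parking process by leaving the half-edges of blocked nodes unpaired. Their proof still uses drift estimates, martingales and tightness. It follows the original degrees of the nodes, so it leads to a different system.

\item A third line works on trees. That a vacant site shields its surroundings from one another is a classical tool in random sequential adsorption \cite{Evans}. Penrose and Sudbury \cite{PS} used it on regular trees, and Dehling, Fleurke and K\"ulske \cite{DFK} used it to reduce the parking process on a random tree to a scalar equation. Krivelevich, M\'esz\'aros, Michaeli and Shikhelman \cite{KMMS} transfer such computations to finite graphs, by local convergence and by counting paths with decreasing clocks.
\end{itemize}

We follow the third line, and owe the plan of the proof to \cite{DFK,KMMS}. Their results do not cover the handshake, for which we know of no proof other than the one indicated in \cite{BJLM}. Three points have to be added. First, one decision can now influence another at distance three, so a plain count of decreasing paths would involve all the moments of the degrees. We count only paths without shortcuts (Sec.~\ref{sec:prelim}). Second, a sender with $C+1$ available neighbors picks a given one with probability $1/(C+1)=\int_0^1(1-x)^C\,dx$, and this identity closes the equation on the tree. Third, the method of characteristics reduces every solution of the infinite system to the same scalar equation (Sec.~\ref{sec:limit}).

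The resulting proof uses no generator, martingale or tightness argument, and the finite graph enters only through its balls of fixed radius. It also gives the solution explicitly in terms of the scalar equation, and convergence uniformly over all times. It needs a limiting degree law with positive mean and finite third moment, and convergence of the mean degree. Section~\ref{sec:mean}, which is not used in the proof, shows that this last condition is necessary.

\section{Context and assumptions}\label{sec:context}

The interference graph $\GN$ is a configuration model. Its $N$ nodes receive degrees, possibly random and with even sum, and their half-edges are paired uniformly at random. Independently of everything else, each node $v$ receives two \emph{marks}: an exponential clock $T_v$ of rate $\lambda$, and a uniformly random ranking of its half-edges. Since $\lambda$ only fixes the unit of time, we take $\lambda=1$.

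Initially all nodes are \emph{unexplored}. If $v$ is still unexplored when its clock rings, it becomes \emph{active} as a sender. If it has unexplored neighbors other than itself, the first of them in its ranking becomes active as its receiver. All other unexplored neighbors of the newly active nodes become \emph{blocked}.

Let $\U_t$ be the set of unexplored nodes at time $t$. For $v\in\U_t$, let $D_t(v)$ be the degree of $v$ in the subgraph induced by $\U_t$, and put $D_t(v)=-1$ for $v\notin\U_t$. Note that $D_t(v)$ is nonincreasing in $t$. The process of interest is
\[
\bar\mu^N_t(i)=\frac1N\,\#\{v: D_t(v)=i\},\qquad i\in\N=\{0,1,\dots\}.
\]
Pairing the half-edges of a node only when it leaves $\U_t$ gives the Markov description of this process used in \cite{BJLM}. We write $\cro{\mu,\chi^k}=\sum_i i^k\mu(i)$.

\begin{assumption}\label{hyp}
There is a probability measure $\nu$ on $\N$, with $\cro{\nu,\chi}>0$ and $\cro{\nu,\chi^3}<\infty$, such that, in probability,
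\[
\textup{(a)}\quad \bar\mu_0^N(i)\to\nu(i)\ \text{ for every } i,
\qquad\qquad
\textup{(b)}\quad \cro{\bar\mu_0^N,\chi}\to\cro{\nu,\chi}.
\]
\end{assumption}

Assumption 4.1 of \cite{BJLM} requires $\cro{\nu,\chi^6}<\infty$ and does not list (b). Given (a), condition (b) holds if an empirical moment of order greater than one stays bounded. It also holds for degrees sampled independently from $\nu$, as in \cite{BJM}. By Proposition~\ref{prop:mean}, imposing it excludes no case in which the conclusion of \cite[Theorem 4.2]{BJLM} is true.

\section{Preliminaries}\label{sec:prelim}

Assumption~\ref{hyp} is in force in this section and the next. Put
\[
G(x)=\sum_k\nu(k)x^k,\qquad H(x)=G'(x)/G'(1).
\]
Let $\T$ be the marked Galton--Watson tree whose offspring generating function is $G$ at the root $o$ and $H$ elsewhere. A node other than the root thus has degree $k$ with probability $k\nu(k)/\cro{\nu,\chi}$.

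\subsection{Random sequential adsorption on the tree}

The \emph{action} of a node is the set of zero, one or two nodes that it activates when its clock rings. A node is unexplored exactly when no node within distance $1$ of it is active. Hence the action of $v$ is determined by its ranking and by the earlier actions within distance $3$ of $v$. Likewise, $D_t(v)$ is determined by the actions taken up to time $t$ within distance $3$ of $v$.

Call $v_0,\dots,v_n$ a \emph{chain} if $T_{v_0}>\dots>T_{v_n}$ and $d(v_i,v_{i+1})\le3$ for all $i$, where $d$ is the graph distance. The \emph{past} of $v$ is the union of the chains that start at $v$. When all pasts are finite, the rules define a unique process, by induction on the size of the past.

\begin{lemma}\label{lem:past}
Almost surely, every node of $\T$ has a finite past.
\end{lemma}

\begin{proof}
Fix $k\ge1$, condition on generations $0,\dots,k$ of the unmarked tree, and let $v$ be one of their nodes. We may suppose that $v$ is not isolated. Call a chain \emph{reduced} if $d(v_i,v_j)>3$ whenever $j\ge i+2$. A shortest chain between two nodes is reduced. So if the past of $v$ is infinite, reduced chains of every length start at $v$.

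Join the consecutive nodes of a reduced chain $v_0,\dots,v_n$ by geodesics. The geodesics leaving $v_i$ and $v_j$ are disjoint when $j\ge i+2$, since a common node would give $d(v_i,v_j)+d(v_{i+1},v_{j+1})\le6$. We obtain a walk of length at most $3n$ that visits no node more than twice.

Let $W_L$ be the number of walks of length $L$ from $v$ that visit no node more than twice. A simple random walk $(X_l)$ from $v$ follows a given walk $(u_l)$ with probability $\prod_{l<L}1/\deg(u_l)$. Therefore
\[
\E W_L\le \E\prod_{u\in\{X_0,\dots,X_{L-1}\}}\deg(u)^2\le C K^L,
\qquad K=\frac{\cro{\nu,\chi^3}}{\cro{\nu,\chi}}\ge1,
\]
where $C$ is the product of the squared degrees fixed by the conditioning. For the second inequality, reveal each remaining degree when the random walk first reaches its node. That degree is independent of everything seen so far and has second moment $K$.

A reduced chain is determined by its walk and the lengths of its $n$ geodesics, and $n+1$ given clocks are in decreasing order with probability $1/(n+1)!$. The expected number of reduced chains with $n$ steps from $v$ is thus at most $3^nCK^{3n}/(n+1)!$, which tends to $0$.
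\end{proof}

Consider now a marked tree with finite pasts, in which some nodes may be \emph{silent}, meaning that they have no clock. A \emph{branch} at a node $v$ consists of one component of the tree minus $v$, together with $v$ itself as a silent root. Run the protocol separately on each branch, with the inherited marks. The shielding property takes the following form.

\begin{lemma}\label{lem:shield}
Let $\sigma$ be the minimum of $T_v$ and of the times at which $v$ ceases to be unexplored in its branches. Every node $u\ne v$ with $T_u\le\sigma$ takes the same action in the whole tree as in its branch. Consequently, in the whole tree, $v\in\U_t$ if and only if $t<\sigma$, and for such $t$ every node has the same state as in its branch.
\end{lemma}

\begin{proof}
Argue by induction on the size of the past of $u$. The node $u$ and all its neighbors lie in one branch. Before time $\sigma$ the clock of $v$ has not rung, and no action in another branch has activated $v$ or a neighbor of $v$. These actions therefore change no state that $u$ inspects, which proves the first claim. It follows that $\sigma$ is the first time at which $v$ or one of its neighbors becomes active in the whole tree.
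\end{proof}

\subsection{From the configuration model to the tree}

For the protocol on $\T$, define
\begin{equation}\label{eq:defmu}
\bar\mu_t(i)=\PP\big(D_t(o)=i\big),\qquad i\in\N.
\end{equation}

\begin{lemma}\label{lem:lln}
For all $t\ge0$ and $i\in\N$, $\bar\mu_t^N([i,\infty))\to\bar\mu_t([i,\infty))$ in probability.
\end{lemma}

\begin{proof}
We use the standard branching process coupling, as in \cite[Lemma 4]{BR}. Choose independent uniform nodes $o_1,o_2$ of $\GN$. Their degrees have limiting law $\nu\otimes\nu$. Explore their balls of radius $R$ one pairing at a time. After any fixed finite history, the next pairing reaches a new node of degree $k$ with probability tending to $k\nu(k)/\cro{\nu,\chi}$, by Assumption~\ref{hyp}. So the probability of finding any given pair of disjoint trees tends to its value for two independent copies of $\T$. These values sum to one. Hence the two marked balls can be coupled with those of two independent copies of $\T$, so as to agree with probability tending to $1$.

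Consider the event that all chains starting within distance $3$ of the center of a ball stay within distance $R-3$ of the center. This event can be read from the marked ball, and when it occurs the ball determines $D_t$ at its center. In $\T$ its probability tends to $1$ as $R\to\infty$, by Lemma~\ref{lem:past}. Thus $(D_t(o_1),D_t(o_2))$ converges in law to two independent copies of $D_t(o)$. It follows that the first two moments of $\bar\mu^N_t([i,\infty))$ tend to $\bar\mu_t([i,\infty))$ and its square.
\end{proof}

\section{Large graph limit}\label{sec:limit}

\subsection{Sender--receiver algorithm}

For a measure $\mu_t$ on $\N$, put $\alpha_t(i)=\mu_t(i)/\cro{\mu_t,1}$ and $\beta_t(i)=i\mu_t(i)/\cro{\mu_t,\chi}$. The system of \cite{BJLM} is $\mu_0=\nu$ and, for all $i\in\N$,
\begin{multline}\label{eq:system}
\frac{d}{dt}\mu_t(i)=-\cro{\mu_t,1}\bigg[\alpha_t(i)+\beta_t(i)\Big(\sum_j j\alpha_t(j)+(1-\alpha_t(0))\sum_j(j-1)\beta_t(j)\Big)\\
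+\big(\beta_t(i)-\beta_t(i+1)\big)\Big(\sum_j(j-1)\beta_t(j)\Big)\Big(\sum_j j\alpha_t(j)+(1-\alpha_t(0))\sum_j(j-2)\beta_t(j)\Big)\bigg].
\end{multline}
For a general rate, the right-hand side is multiplied by $\lambda$. A \emph{solution} is a family of nonnegative measures that satisfies each equation in integrated form, has locally bounded total mass, and has a finite second moment at each time, so that the sums make sense. The value given to the right-hand side when $\cro{\mu_t,\chi}=0$ plays no role.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{hyp}, the family $\bar\mu$ defined by \eqref{eq:defmu} is the only solution of \eqref{eq:system}, and
\[
\sup_{t\ge0}\ \sum_i\big|\bar\mu^N_t(i)-\bar\mu_t(i)\big|\longrightarrow0\quad\text{in probability.}
\]
This solution is given by
\begin{equation}\label{eq:gf}
\sum_i\bar\mu_t(i)(1-x)^i=e^{-t}G(z_t-b_tx),\qquad 0\le x\le1,
\end{equation}
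where $z$ is the only $[0,1]$-valued function with $z_0=1$ and
\begin{equation}\label{eq:scalar}
z_t'=-b_t-e^{-2t}H'(z_t)\int_0^1H(z_t-b_tx)\,dx,\qquad b_t=e^{-t}H(z_t).
\end{equation}
\end{theorem}

\begin{proof}
Since $\cro{\nu,\chi^3}<\infty$, the functions $H$, $H'$ and $H''$ are bounded on $[-1,1]$. After substituting for $b_t$, the right-hand side of the equation for $z$ is therefore Lipschitz in $z\in[0,1]$, uniformly in $t$. So \eqref{eq:scalar} has at most one solution.

\medskip\noindent
\emph{Step 1: computation on the tree.}
Consider a branch of $\T$ at its root. It consists of a silent root, the single child $w$ of that root, and the descendants of $w$. For the protocol on this branch, define
\[
z_t=\PP(\text{the root is in }\U_t),\qquad b_t=\PP(w\in\U_t).
\]
The root leaves $\U_t$ exactly when $w$ becomes active, so it is unexplored whenever $w$ is. With positive probability no clock within distance $2$ of $w$ has rung by time $t$. Hence $0<b_t\le z_t\le1$.

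Apply Lemma~\ref{lem:shield} at the root of $\T$. Given its degree, the branches are independent, and each contributes a factor $(z_t-b_t)+b_t(1-x)=z_t-b_tx$ to $\E[(1-x)^{D_t(o)};\,o\in\U_t]$. The clock of the root contributes $e^{-t}$. This proves \eqref{eq:gf}.

Return to a single branch and apply the lemma at $w$. Nothing happens on the side of the silent root, and the children of $w$ give independent copies of the branch. So the number $C_t$ of unexplored children of $w$ satisfies
\[
\E\big[(1-x)^{C_t};\,w\in\U_t\big]=e^{-t}H(z_t-b_tx).
\]
Taking $x=0$ gives $b_t=e^{-t}H(z_t)$.

It remains to find when $w$ becomes active. The marks of $w$ have no effect before $T_w$, and $\PP(T_w\in dt)=\PP(T_w>t)\,dt$. Thus $w$ becomes a sender at time $t$ with density $b_t$. It does so and chooses the root as its receiver with density
\[
q_t=\E\Big[\frac1{1+C_t};\,w\in\U_t\Big]=e^{-t}\int_0^1H(z_t-b_tx)\,dx.
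\]
Suppose that $w$ has $k$ children. By Lemma~\ref{lem:shield}, it becomes a receiver at time $t$ exactly when $T_w>t$, it is chosen at time $t$ in the branch of one child, and it is still unexplored in the other $k-1$. This has density $e^{-t}kq_tz_t^{k-1}$, whose average over $k$ is $e^{-t}H'(z_t)q_t$. Hence
\[
1-z_t=\int_0^t\big(b_s+e^{-s}H'(z_s)q_s\big)\,ds.
\]
So $z$ is continuous, then continuously differentiable, and \eqref{eq:scalar} holds.

\medskip\noindent
\emph{Step 2: $\bar\mu$ solves the system.}
We omit the time index where convenient. When $\cro{\mu,\chi}>0$, put
\[
\rho=\sum_j(j-1)\beta(j),\qquad \kappa=\frac{\mu([1,\infty))}{\cro{\mu,\chi}}\in(0,1],\qquad
A=1+\kappa\rho,\qquad B=\rho(1-\kappa+\kappa\rho).
\]
Then $A+B=1+\rho A$, and \eqref{eq:system} reads
\begin{equation}\label{eq:linear}
\mu(i)'=-\mu(i)-(A+B)\,i\mu(i)+B\,(i+1)\mu(i+1).
\end{equation}
Let $\mu$ be any family of the form \eqref{eq:gf}, with absolutely continuous functions $0<b\le z\le1$ starting at $1$. Its generating function gives
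\[
\rho=\frac{bH'(z)}{H(z)},\qquad \kappa=\frac1{H(z)}\int_0^1H(z-bx)\,dx.
\]
For such a family, \eqref{eq:scalar} is equivalent to
\begin{equation}\label{eq:pair}
z'=-Ab,\qquad b'=-(A+B)b.
\end{equation}
Indeed, if $z'=-Ab$, then the logarithmic derivative of $e^{-t}H(z)$ is $-1-\rho A=-(A+B)$, so the second equation of \eqref{eq:pair} is equivalent to $b=e^{-t}H(z)$. And if $b=e^{-t}H(z)$, then $-Ab$ is the right-hand side of the equation for $z$ in \eqref{eq:scalar}.

By Step 1, \eqref{eq:pair} therefore holds for $\bar\mu$, and so $(z-b)'=Bb$. Expanding \eqref{eq:gf} in powers of $1-x$ gives $\bar\mu_t(i)=e^{-t}b^iG^{(i)}(z-b)/i!$, where $0\le z-b<1$. Differentiating this product yields the three terms of \eqref{eq:linear}.

\medskip\noindent
\emph{Step 3: uniqueness.}
Let $\mu$ be any solution, and let $\tau=\inf\{t:\cro{\mu_t,\chi}=0\}$. We work on $[0,\tau)$, and first check that $A$ and $B$ are locally integrable there. Equation \eqref{eq:linear} for $i=0$ shows that $B\mu(1)$ is locally integrable. Since $A\le2+B$, the following equations give the same for every $B\mu(i)$ with $i\ge1$, by induction. Near any given time one of these $\mu(i)$ is bounded away from zero, which proves the claim.

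Now \emph{define} $z$ and $b$ by the linear equations \eqref{eq:pair}, with $z_0=b_0=1$ and with the coefficients $A,B$ of $\mu$. Then $b>0$, $z$ decreases, and $z-b$ is nondecreasing from $0$. By \eqref{eq:linear}, the function $F(s,x)=\sum_i\mu_s(i)(1-x)^i$ satisfies the transport equation
\[
\partial_sF=-F+\big(A-(A+B)x\big)\,\partial_xF.
\]
(Generating functions are used in a similar way in \cite{EFMN}, for depth-first search.) Fix $t<\tau$ and $x\in(0,1]$, and define $x_s$ for $s\le t$ by $z_s-b_sx_s=z_t-b_tx$. The monotonicity of $z$ and $z-b$ gives $0<x_s\le1$, and \eqref{eq:pair} gives $x_s'=(A+B)x_s-A$. Hence $e^sF(s,x_s)$ is constant. Termwise differentiation is justified because $x_s$ is bounded away from $0$, the masses are bounded, and $A,B$ are integrable on $[0,t]$. Comparing $s=t$ with $s=0$, we get
\[
F(t,x)=e^{-t}G(1-x_0)=e^{-t}G(z_t-b_tx).
\]
So $\mu$ has the form \eqref{eq:gf} and satisfies \eqref{eq:pair}. By Step 2 it satisfies \eqref{eq:scalar}, whence $\mu=\bar\mu$ on $[0,\tau)$. If $\tau$ were finite, continuity of the coordinates would give $\bar\mu_\tau(i)=\mu_\tau(i)=0$ for all $i\ge1$. This is impossible, since $\cro{\bar\mu_\tau,\chi}=e^{-\tau}b_\tau G'(z_\tau)>0$ for the functions $z,b$ of Step 1.

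\medskip\noindent
\emph{Step 4: uniform convergence.}
Each function $t\mapsto\bar\mu_t^N([i,\infty))$ is nonincreasing. Its limit in Lemma~\ref{lem:lln} is continuous and is at most $e^{-t}$. Applying that lemma on a finite grid of times therefore gives convergence in probability uniformly on $[0,\infty)$. By subtraction, the same holds for each coordinate $\bar\mu^N_t(i)$. Finally, for all $t$,
\[
\sum_{i\ge k}\big|\bar\mu^N_t(i)-\bar\mu_t(i)\big|\le\bar\mu_0^N([k,\infty))+\nu([k,\infty)).
\]
The right-hand side tends in probability to $2\nu([k,\infty))$, which is arbitrarily small for large $k$.
\end{proof}

\begin{example}
Let $\nu$ be Poisson with mean $c>0$, so that $G(x)=H(x)=e^{c(x-1)}$. By \eqref{eq:gf}, $\bar\mu_t$ is $b_t$ times the Poisson law of mean $cb_t$. Then $\rho=cb$ and $\kappa\rho=1-e^{-cb}$, and \eqref{eq:pair} becomes $b'=-b\,(1+2cb-cb\,e^{-cb})$. This is the equation for the proportion of unexplored nodes in \cite[Sec.~5.2]{BJLM}.
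\end{example}

\subsection{Estimating the spatial reuse}

The formula of \cite[Proposition 4.4]{BJLM} can now be written in terms of $z$ alone.

\begin{prop}
Let $\Theta_N$ be the number of senders in $\GN$ that find a receiver, divided by $N$. Under Assumption~\ref{hyp},
\[
\lim_{N\to\infty}\E\Theta_N=\int_0^\infty\sum_{j>0}\bar\mu_t(j)\,dt=\int_0^\infty e^{-t}\Big(G(z_t)-G\big(z_t-e^{-t}H(z_t)\big)\Big)\,dt.
\]
\end{prop}

\begin{proof}
Condition on the clock of a uniform node, as in Step 1. This shows that $\E\Theta_N$ is the integral over $t$ of the probability that the node is in $\U_t$ and has a neighbor in $\U_t$ other than itself. The integrand is at most $e^{-t}$. It tends to $\bar\mu_t([1,\infty))$ by Lemma~\ref{lem:lln}, whose coupling also shows that the node carries a loop with vanishing probability. Dominated convergence and \eqref{eq:gf} finish the proof.
\end{proof}

\section{The assumption on the mean degree}\label{sec:mean}

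The degree sequence $(N-1,1,\dots,1)$, used for a similar purpose in \cite{BR}, satisfies (a) with $\nu=\delta_1$, while its mean tends to $2$. The limit theorem fails for this sequence, and for every other one that violates (b).

\begin{prop}\label{prop:mean}
Suppose that Assumption~\ref{hyp} holds except possibly for \textup{(b)}, and let $\bar\mu$ be the solution of \eqref{eq:system}. If $\bar\mu_t^N(j)\to\bar\mu_t(j)$ in probability for all $t$ and $j$, then \textup{(b)} holds.
\end{prop}

\begin{proof}
Choose $k_N\to\infty$ so slowly that $\sum_{k\le k_N}k\bar\mu^N_0(k)\to\cro{\nu,\chi}$ in probability. Call the nodes of degree above $k_N$ \emph{hubs}. Their expected number is $o(N)$. It suffices to show that their share $\eta_N$ of the half-edges satisfies $\E\eta_N\to0$.

Fix $i\ge1$ with $\nu(i)>0$, and distinguish one half-edge at each node of degree $i$. Call the node a \emph{satellite} of a hub if this half-edge is paired with that hub. The expected number of satellites is at least $N(\nu(i)\E\eta_N-o(1))$.

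Fix $t>0$ and an integer $L\ge1$, and condition on the graph. While a hub is unexplored and has at least $L$ unexplored satellites, it leaves the unexplored set at rate at least $L$. This situation cannot resume once it has ended, so it holds at time $t$ with probability at most $e^{-Lt}$. A satellite with $D_t\ge i$ is unexplored together with its hub. The expected number of such satellites is therefore at most $L\cdot o(N)+Ne^{-Lt}$, and hence is $o(N)$ because $L$ is arbitrary. By Fatou's lemma,
\[
\bar\mu_t([i,\infty))\le\liminf_N\E\bar\mu^N_t([i,\infty))\le\nu([i,\infty))-\nu(i)\limsup_N\E\eta_N.
\]
Letting $t\downarrow0$ gives $\E\eta_N\to0$.
\end{proof}

\section{Conclusions and future work}

Under Assumption~\ref{hyp}, the large graph limit of the sender--receiver algorithm is governed by one function: the probability $z_t$ that a single branch has left its root unexplored. It plays the role of the edge variable in Volz's equations for epidemics \cite{Volz}. The configuration model was used only for the coupling in Lemma~\ref{lem:lln}, so Theorem~\ref{thm:main} holds for any sequence of graphs that admits this coupling with $\T$. The variants with failed handshakes in \cite[Sec.~6]{BJLM} are natural candidates for the same method, but we have not treated them here.

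\begin{thebibliography}{99}

\bibitem{BJLM} P.~Bermolen, M.~Jonckheere, F.~Larroca, P.~Moyal, Estimating the spatial reuse with configuration models, arXiv:1411.0143 (2014). Our citations refer to this version. See also: Estimating the transmission probability in wireless networks with configuration models, ACM Trans. Model. Perform. Eval. Comput. Syst. 1(2) (2016), Article 9.

\bibitem{BJM} P.~Bermolen, M.~Jonckheere, P.~Moyal, The jamming constant of uniform random graphs, Stochastic Process. Appl. 127 (2017) 2138--2178; arXiv:1310.8475.

\bibitem{AMR} M.~H.~A.~Diallo Aoudi, P.~Moyal, V.~Robin, Large graph limits of local matching algorithms on configuration model graphs, arXiv:2410.18059 (2024).

\bibitem{BJL} G.~Brightwell, S.~Janson, M.~Luczak, The greedy independent set in a random graph with given degrees, Random Structures Algorithms 51 (2017) 565--586; arXiv:1510.05560.

\bibitem{Evans} J.~W.~Evans, Random and cooperative sequential adsorption, Rev. Mod. Phys. 65 (1993) 1281.

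\bibitem{PS} M.~D.~Penrose, A.~Sudbury, Exact and approximate results for deposition and annihilation processes on graphs, Ann. Appl. Probab. 15 (2005) 853--889.

\bibitem{DFK} H.~G.~Dehling, S.~R.~Fleurke, C.~K\"ulske, Parking on a random tree, J. Stat. Phys. 133 (2008) 151--157; arXiv:0711.4061.

\bibitem{KMMS} M.~Krivelevich, T.~M\'esz\'aros, P.~Michaeli, C.~Shikhelman, Greedy maximal independent sets via local limits, Proceedings of AofA 2020, LIPIcs; arXiv:1907.07216.

\bibitem{BR} B.~Bollob\'as, O.~Riordan, An old approach to the giant component problem, J. Combin. Theory Ser. B 113 (2015) 236--260.

\bibitem{EFMN} N.~Enriquez, G.~Faraud, L.~M\'enard, N.~Noiry, Depth first exploration of a configuration model, arXiv:1911.10083 (2019).

\bibitem{Volz} E.~Volz, SIR dynamics in random networks with heterogeneous connectivity, J. Math. Biol. 56 (2008) 293--310.

\end{thebibliography}

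\end{document}
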